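\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\BW}{BW}
\DeclareMathOperator{\CW}{CW}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\uS}{\widetilde{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Projected Back Projection in One-Bit Sensing of Low-Rank and Bisparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate can projected back projection be when the $m$ one-bit measurements, taken without thresholds, are designed freely? For matrices of rank at most $r$ supported on $s$ rows and $s$ columns, with $rs\ge 10$ and $m\ge rs+s\ln(en/s)$, we show that the best worst-case error is $\sqrt{(rs+s\ln(en/s))/m}$, up to a factor $O(m^{C/(rs)}(\ln m)^{5/4})$. The lower estimate holds for every sensing map, for every linear map used in place of the adjoint, and even if an oracle rescales the output. Gaussian maps attain the upper estimate. The multistep algorithm of Foucart and Jacques faces no such barrier: for specially designed factorized maps of large inner dimension, its error decays like $1/m$ after normalization.
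\end{abstract}

\section{Introduction}

Given $r\le s\le n$, let $\Sigma$ be the set of $n\times n$ matrices of rank at most $r$ having at most $s$ nonzero rows and at most $s$ nonzero columns. Let $\uS$ consist of its elements of unit Frobenius norm. A matrix $X\in\uS$ is observed through
\[
y=\sgn\cA(X)\in\{\pm1\}^m,\qquad \cA(X):=\big(\ip{A_i}{X}\big)_{i=1}^m .
\]
Foucart and Jacques \cite{FJ} proved that the smallest worst-case recovery error is $rs/m$ up to a logarithmic factor. They obtained the power $1/4$ of this rate for the projected back projection $\cP_\Sigma(\cA^*y)$ and the power $1/6$ for an implementable multistep algorithm. With Gaussian maps, iterative methods are now known to reach the optimal rate up to logarithms for sparse vectors and for low-rank matrices \cite{MM,CY}. The guarantees for back projection and its least-squares relatives stop at the power $1/2$ \cite{PVY,ABC}.

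This limitation could be caused by the randomness of $\cA$, by the use of the adjoint, or by a wrong scale of the output. We remove all three possible causes by introducing the \emph{back projection width}
\[
\BW^m:=\inf_{\cA,\cR}\ \sup_{X\in\uS}\ \inf_{t\ge0}\ \big\|X-t\,\cP_\Sigma\big(\cR(\sgn\cA(X))\big)\big\|_F ,
\]
where $\cA:\bR^{n\times n}\to\bR^m$ and $\cR:\bR^m\to\bR^{n\times n}$ are unrelated linear maps. With $D:=rs+s\ln(en/s)$, our main result reads
\begin{equation}\label{main}
\frac{c\,m^{-C/(rs)}}{(\ln m)^{5/4}}\sqrt{\frac Dm}\ \le\ \BW^m\ \le\ C\sqrt{\frac Dm}
\qquad\text{whenever } rs\ge10 \text{ and } m\ge D .
\end{equation}
The factor $m^{-C/(rs)}$ is bounded below by a constant as long as $m\le e^{rs}$. In this range, no design improves on the Gaussian guarantee by more than a power of $\ln m$.

Section~\ref{SecSphere} contains the core of the argument, a lower estimate for linear synthesis on a Euclidean sphere. Section~\ref{SecPBP} deduces \eqref{main}. Section~\ref{SecFact} shows that the multistep algorithm can reach the power $1$ for designed maps of large inner dimension. Once the design is free, the two algorithms of \cite{FJ} therefore rank in the opposite order.

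\smallskip
{\bf Notation:} The function $\sgn$ takes the values $\pm1$, with a fixed convention at $0$. Hilbert space norms are written $\|\cdot\|$. For operators, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, so that $\|ST\|_*\le\|S\|_F\|T\|_F$. The operator $b\otimes f$ maps $h$ to $\ip{f}{h}b$. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\cP_\Sigma(M)$ for any best approximant to $M$ from $\Sigma$. The letter $g$ denotes a standard Gaussian vector. The letters $c,C$ denote positive absolute constants, not necessarily the same at each occurrence.

\section{Linear synthesis on the sphere}\label{SecSphere}

Given arbitrary $a_1,\dots,a_m,b_1,\dots,b_m\in\bR^d$, consider
\begin{equation}\label{defF}
F(x):=\sum_{i=1}^m \sgn\ip{a_i}{x}\,b_i .
\end{equation}
We would like $F(x)$ to point almost in the direction of the unit vector $x$, that is, to be a nonzero element of the closed convex cone
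\[
\cC_\eps(x):=\{v\in\bR^d:\ \|v-\ip{v}{x}x\|\le\eps\ip{v}{x}\}.
\]
Such elements satisfy $\|v/\|v\|-x\|\le\eps$. No other requirement is placed on $\|F(x)\|$, and this freedom matters. On the cap $\{x_1\ge1/2\}$, for instance, one can compare each coordinate with equispaced multiples of $x_1$ and add up the bits. This returns $x/x_1$ with error $O(d^{3/2}/m)$. We show that nothing comparable is possible on the whole sphere when $d$ is large.

The idea is to restrict $F$ to a small random subspace $E$. The function $P_{E^\perp}F$ must nearly vanish on $E$, although it is large on the rest of the sphere. A sum of few sign functions cannot behave in this way.

\subsection{A restriction inequality}

In the application of the following statement, the $f_i$ will be the sign functions on the whole sphere, and $\Delta$ will be the $L_2$-norm of a restriction to $E$.

\begin{proposition}\label{PropRestr}
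Let $u_1,\dots,u_m$ be unit vectors in $\bR^k$ and let $f_1,\dots,f_m$ be unit vectors in a Hilbert space. Suppose that, for some $L\ge1$,
\begin{equation}\label{holder}
\|f_i-\sigma f_l\|^2\le L\,\|u_i-\sigma u_l\|\qquad\text{for all } i,l \text{ and all }\sigma\in\{\pm1\}.
\end{equation}
Given $b_1,\dots,b_m\in\bR^d$, define $\Delta\ge0$ by $\Delta^2:=\bE\|\sum_i\sgn\ip{u_i}{g}\,b_i\|^2$. Then, for every integer $J\ge1$,
\[
\Big\|\sum_i b_i\otimes f_i\Big\|_*\le C\sqrt L\,k^{1/4}\Big(\sqrt{mJ}\,\Delta+2^{-J/4}\sum_i\|b_i\|\Big).
\]
\end{proposition}

The proof combines a standard dyadic smoothing with a dimension count for a squared kernel. The latter device is in the spirit of Welch's bound \cite{Welch} and of Vyb\'iral's lower bounds for quadrature with arbitrary weights \cite{Vyb}.

\begin{proof}
Let $H$ be the span of the $f_i$. For $\tau>0$ and bounded continuous $h:\bR^k\to H$, set
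\[
S_\tau h(z):=\bE\,h\big(z+g/\sqrt{2\tau}\big),\qquad
\cE(\tau):=\sum_{i,l}\ip{b_i}{b_l}\,e^{-\tau}\sinh\big(\tau\ip{u_i}{u_l}\big).
\]

\emph{One scale.} We claim that $\cE(\tau)\ge0$ and that, if $h$ is odd,
\begin{equation}\label{onescale}
\Big\|\sum_i b_i\otimes S_\tau h(u_i)\Big\|_*\le\sqrt{2m}\,\|h\|_\infty\,\cE(\tau)^{1/2}.
\end{equation}
Let $\psi_u\in L_2(\bR^k)$ be the square root of the density of $u+g/\sqrt{2\tau}$. For unit vectors $u,v$, one has $\ip{\psi_u}{\psi_v}^2=e^{-\tau}e^{\tau\ip uv}$. Let $U$ be the span of the functions $\psi_{\pm u_i}$, so that $\dim U\le2m$. The elements
\[
\Psi_i:=\tfrac12\big(\psi_{u_i}\otimes\psi_{u_i}-\psi_{-u_i}\otimes\psi_{-u_i}\big)\in U\otimes U
\]
satisfy $\ip{\Psi_i}{\Psi_l}=e^{-\tau}\sinh(\tau\ip{u_i}{u_l})$. Hence $\cE(\tau)=\|\sum_ib_i\otimes\Psi_i\|_F^2$.

Define a linear map $T:U\otimes U\to H$ by $T(\psi\otimes\psi'):=\int h\,\psi\,\psi'$. Since $h$ is odd, $T\Psi_i=S_\tau h(u_i)$. For an orthonormal basis $(e_\alpha)$ of $U$, Bessel's inequality applied to each coordinate of $he_\alpha$ gives
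\[
\|T\|_F^2=\sum_{\alpha,\beta}\Big\|\int h\,e_\alpha e_\beta\Big\|^2\le\sum_\alpha\int\|h\|^2e_\alpha^2\le2m\|h\|_\infty^2 .
\]
The operator in \eqref{onescale} equals $(\sum_ib_i\otimes\Psi_i)T^*$, so the claim follows.

\emph{Comparison with $\Delta$.} Put $w_q:=\sum_{i,l}\ip{b_i}{b_l}\ip{u_i}{u_l}^q=\|\sum_ib_i\otimes u_i^{\otimes q}\|_F^2\ge0$. Recall that $\bE[\sgn\ip ug\,\sgn\ip vg]=\frac2\pi\arcsin\ip uv$ for unit vectors $u,v$, and that the Taylor coefficient of $\arcsin$ of odd order $q$ is at least $cq^{-3/2}$. Therefore
\begin{equation}\label{energy}
\int_0^\infty\cE(\tau)\frac{d\tau}{\tau^{3/2}}=\sum_{q\text{ odd}}\frac{\Gamma(q-1/2)}{q!}\,w_q\le C\sum_{q\text{ odd}}q^{-3/2}w_q\le C\Delta^2 .
\end{equation}
Write $\tau_j:=2^j\tau_0$. Averaging over $\tau_0\in[1,2]$ with respect to $d\tau_0/\tau_0$ and using \eqref{energy}, we find a value of $\tau_0$ for which
\begin{equation}\label{dyadic}
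\sum_{j\ge0}\tau_j^{-1/2}\cE(\tau_j)\le C\Delta^2 .
\end{equation}

\emph{Summing the scales.} By \eqref{holder}, the assignment $f(\pm u_i):=\pm f_i$ is well defined and obeys $\|f(z)-f(z')\|^2\le L\|z-z'\|$. Minty's theorem \cite{Minty} says that a Hilbert-valued map obeying this inequality on a subset of a metric space extends to the whole space with the same inequality. We extend $f$ to $\bR^k$, take the odd part, and project onto the unit ball of $H$. The resulting map, still called $f$, is odd, is bounded by $1$, obeys the same inequality, and satisfies $f(u_i)=f_i$. In particular,
\begin{equation}\label{smooth}
\|f-S_\tau f\|_\infty\le\sqrt L\,\big(k/(2\tau)\big)^{1/4}.
\end{equation}
Because $S_\tau S_\tau=S_{\tau/2}$, we have the telescoping sum
\[
S_{\tau_J}f=\sum_{j=0}^JS_{\tau_j}h_j,\qquad h_0:=f,\qquad h_j:=f-S_{\tau_j}f\quad(j\ge1).
\]
Each $h_j$ is odd and $\|h_j\|_\infty\le\sqrt L\,(2k/\tau_j)^{1/4}$. Using \eqref{onescale}, the Cauchy--Schwarz inequality, and \eqref{dyadic}, we obtain
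\[
\Big\|\sum_ib_i\otimes S_{\tau_J}f(u_i)\Big\|_*\le C\sqrt{Lm}\,k^{1/4}\sum_{j=0}^J\tau_j^{-1/4}\cE(\tau_j)^{1/2}\le C\sqrt{LmJ}\,k^{1/4}\Delta .
\]
By \eqref{smooth}, replacing $S_{\tau_J}f(u_i)$ with $f_i$ adds at most $\sqrt L\,k^{1/4}2^{-J/4}\sum_i\|b_i\|$ to the nuclear norm.
\end{proof}

\subsection{Lower estimate}

\begin{theorem}\label{ThmSphere}
Let $m\ge d\ge10$ and $0<\eps\le1/2$. If a map of the form \eqref{defF} satisfies $F(x)\in\cC_\eps(x)\setminus\{0\}$ for all unit vectors $x\in\bR^d$, then
\[
\eps\ \ge\ \frac{c\,m^{-C/d}}{(\ln m)^{3/4}}\sqrt{\frac dm}.
\]
\end{theorem}

The closest earlier result we know of is due to Shevchenko, K\"ogler, Hassani, and Mondelli \cite{SKHM}. They proved that the relative mean square error of $F(g)$ as an estimate of $g$ is at least of order $d/m$. That result allows no signal-dependent rescaling. It also gives no information about unit vectors once $m\gg d^2$, since the fluctuations of $\|g\|$ then account for the whole bound.

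When $b_i=a_i$, the map $F$ is the gradient of the support function of a zonotope. Lower bounds for approximating the ball by zonotopes in fixed dimension go back to \cite{BLM}. In fixed dimension, discrepancy methods improve the exponent $1/2$ by an amount of order $1/d$ \cite{Mat,Siegel}, so a factor of the form $m^{-C/d}$ is to be expected.

\begin{proof}[Proof of Theorem~\ref{ThmSphere}]
Call a unit vector \emph{generic} if it is orthogonal to none of the nonzero $a_i$.

\emph{Step 1: controlling the length of $F$.} At a generic $x$, the vector $(F(x)-F(-x))/2$ also lies in $\cC_\eps(x)\setminus\{0\}$. Passing to it removes the terms with $a_i=0$. After merging terms, reordering, and rescaling, we may assume that the $a_i$ are pairwise nonparallel and that $\|b_1\|=\max_i\|b_i\|=1$.

Choose a hyperplane $V$ of $a_1^\perp$ such that no $a_i$ with $i\ge2$ is orthogonal to $V$, and such that $|\ip{b_1}{x}|\le1/2$ for all unit $x\in V$. A suitable small perturbation of a hyperplane of $a_1^\perp$ orthogonal to $b_1$ will do. Let $F_0$ be the sum \eqref{defF} without its first term, and let $x\in V$ be a unit vector with $\ip{a_i}{x}\ne0$ for all $i\ge2$. Approaching $x$ from both sides of $a_1^\perp$ shows that
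\[
F_0(x)+b_1\in\cC_\eps(x)\qquad\text{and}\qquad F_0(x)-b_1\in\cC_\eps(x).
\]
By convexity, $F_0(x)\in\cC_\eps(x)$. Adding the two defining inequalities also gives
\[
\eps\ip{F_0(x)}{x}\ge\|b_1-\ip{b_1}{x}x\|\ge1/2,
\]
so that $\ip{F_0(x)}{x}\ge1$. These properties persist when the $a_i$ and the $b_i$ are projected onto $V$.

We now work in $V$ and write $d$ and $F$ for $d-2$ and the projected $F_0$. Thus $d\ge8$, there are at most $m$ terms, we may take $\|a_i\|=1$, we have $\|b_i\|\le1$, and
\begin{equation}\label{range}
F(x)\in\cC_\eps(x),\qquad 1\le\|F(x)\|\le m\qquad\text{for all generic }x .
\end{equation}

\emph{Step 2: the nuclear norm is large.} Set
\[
k:=\min\{1+\lceil\ln m\rceil,\lfloor d/4\rfloor\}\ge2,\qquad \rho:=e\,(12m^2)^{2/(k-1)}\le Cm^{C/d}.
\]
We may assume that $\eps\le1/(5\rho)$, since the conclusion holds otherwise. For $j\ge k-1$, Chernoff's bound for a chi-square variable with $j$ degrees of freedom gives
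\begin{equation}\label{chi}
\max\big\{\mathbb P(\chi_j^2\le j/\rho),\ \mathbb P(\chi^2_j\ge\rho j)\big\}\le(e/\rho)^{j/2}\le\frac1{12m^2}.
\end{equation}

Let $x$ be uniformly distributed on the sphere, and define $N\ge1$ by $N^2:=\bE\|F(x)\|^2$. View $f_i:=\sgn\ip{a_i}{\cdot}$ as unit vectors in the corresponding $L_2$-space. The operator $M:=\sum_ib_i\otimes f_i$ satisfies $MM^*=\bE[F(x)F(x)^\top]$. Let $W$ be spanned by orthonormal eigenvectors for the $\lceil d/2\rceil$ smallest eigenvalues of $MM^*$.

Writing $x=g/\|g\|$ and using \eqref{chi}, we have $\|P_Wx\|\ge1/(\sqrt2\rho)$ outside an event of probability at most $1/(6m^2)$. By \eqref{range}, this event contributes at most $1/6\le N^2/6$ to $\bE\|F(x)\|^2$. Outside of it,
\[
\|P_WF(x)\|\ge(\|P_Wx\|-\eps)\,\|F(x)\|\ge\|F(x)\|/(2\rho).
\]
The $\lceil d/2\rceil$ smallest eigenvalues therefore add up to at least $N^2/(5\rho^2)$. Consequently, at least $d/2$ singular values of $M$ are no smaller than $N/(2\rho\sqrt d)$. If $Q$ is an orthogonal projection of rank $d-k$, then $\sigma_j(QM)\ge\sigma_{j+k}(M)$. Since $k\le d/4$, we get
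\begin{equation}\label{large}
\|QM\|_*\ge\frac{N\sqrt d}{8\rho}.
\end{equation}

\emph{Step 3: choosing the subspace.} We use a random projection in the manner of Johnson and Lindenstrauss \cite{JL}. Let $G$ be a $k\times d$ standard Gaussian matrix. Almost surely, $G$ has rank $k$ and the vectors $u_i:=Ga_i/\|Ga_i\|$ are well defined.

Let $\sigma_1\ge\sigma_2$ be the singular values of the restriction of $G$ to a fixed plane. Then $\sigma_1^2+\sigma_2^2$ is a $\chi^2_{2k}$ variable. By Gram--Schmidt orthogonalization, $(\sigma_1\sigma_2)^2$ is the product of a $\chi_k^2$ and a $\chi^2_{k-1}$ variable. By \eqref{chi}, with probability at least $1-1/(4m^2)$,
\[
\frac{\sigma_1}{\sigma_2}\le\frac{\sigma_1^2+\sigma_2^2}{\sigma_1\sigma_2}\le\frac{2k\rho^2}{\sqrt{k(k-1)}}\le3\rho^2 .
\]
With probability at least $3/4$, this holds on all the planes spanned by two of the $a_i$. In such a plane, apply the inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ to the preimages of $u_i$ and $\sigma u_l$, where $\sigma\in\{\pm1\}$. This yields $\|a_i-\sigma a_l\|\le6\rho^2\|u_i-\sigma u_l\|$, which is also true when $a_i$ and $a_l$ are parallel. Hence
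\[
\|f_i-\sigma f_l\|^2=\tfrac4\pi\arccos\ip{a_i}{\sigma a_l}\le2\|a_i-\sigma a_l\|\le12\rho^2\|u_i-\sigma u_l\| ,
\]
which is \eqref{holder} with $L=12\rho^2$.

For $g\in\bR^k$ independent of $G$, the direction of $G^\top g$ is uniform. By Markov's inequality, $\bE_g\|F(G^\top g)\|^2\le2N^2$ with probability at least $1/2$ over $G$. We fix a matrix $G$ having all the above properties, and let $Q$ be the orthogonal projection onto $\ker G$. The direction of $G^\top g$ is almost surely generic, and it is annihilated by $Q$. So \eqref{range} gives
\begin{equation}\label{small}
\bE\Big\|\sum_i\sgn\ip{u_i}{g}\,Qb_i\Big\|^2=\bE\|QF(G^\top g)\|^2\le\eps^2\,\bE\|F(G^\top g)\|^2\le2\eps^2N^2 .
\end{equation}

\emph{Step 4: conclusion.} Apply Proposition~\ref{PropRestr} to the vectors $Qb_i$. Together with \eqref{large} and \eqref{small}, it gives
\[
\frac{N\sqrt d}{8\rho}\le C\rho\,k^{1/4}\big(\sqrt{mJ}\,\eps N+2^{-J/4}m\big).
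\]
We have $N\ge1$, while $\rho$ and $k$ are bounded by a fixed power of $m$. A choice of $J\le C\ln m$ therefore makes the contribution of the last term at most half of the left-hand side. It follows that $\eps\ge c\rho^{-2}(\ln m)^{-3/4}\sqrt{d/m}$, as required.
\end{proof}

\section{Idealized algorithm for arbitrary sensing}\label{SecPBP}

\subsection{Lower estimate}

The projection onto $\Sigma$ can discard a large part of its argument. However, it cannot correct errors along a linear subspace of $\Sigma$ that contains the target.

\begin{proposition}\label{PropProj}
Let $E$ be a linear subspace contained in $\Sigma$, let $X\in E$, and let $\eps>0$. If $\|X-\cP_\Sigma(M)\|_F\le\eps$, then $\|X-P_EM\|_F\le7\eps$.
\end{proposition}

\begin{proof}
Write $X':=\cP_\Sigma(M)$ and $Y:=M-X'$. By optimality, $Y$ is orthogonal to every linear subspace of $\Sigma$ containing $X'$, and in particular to $X'$. Expanding $\|M-X'\|_F^2\le\|M-Z\|_F^2$ then gives
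\begin{equation}\label{normal}
\ip YZ\le\tfrac12\|Z-X'\|_F^2\qquad\text{for all }Z\in\Sigma .
\end{equation}

We need a lower bound on $\ip YX$. Let $S\times T$, with $|S|=|T|=s$, contain the support of $X'$. Let $X_0$ agree with $X$ on $S\times T$ and vanish elsewhere, so that $\|X_0-X'\|_F\le\eps$. Let $\Pi$ be the orthogonal projection onto the column space of $X'$. The span of $X'$ and $\Pi X_0$ lies in $\Sigma$, hence $\ip Y{\Pi X_0}=0$. The reflected matrix $(2\Pi-I)X_0$ lies in $\Sigma$ within distance $\eps$ of $X'$. Thus \eqref{normal} yields $\ip Y{X_0}\ge-\eps^2/2$.

Next, consider the four matrices obtained from $X$ by changing or keeping the sign of all rows outside $S$, and likewise of all columns outside $T$. They lie in $\Sigma$ within distance $\eps$ of $X'$, and they add up to $4X_0$. Applying \eqref{normal} to the three modified copies gives
\[
\ip YX\ge4\ip Y{X_0}-\tfrac32\eps^2\ge-\tfrac72\eps^2 .
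\]
Finally, take $Z=X+\eps W$ in \eqref{normal}, where $W\in E$ has unit norm. We get $\eps\ip YW\le2\eps^2+\frac72\eps^2$. Hence $\|P_EY\|_F\le\frac{11}2\eps$, and the result follows from $P_EM-X=P_EY+P_E(X'-X)$.
\end{proof}

\begin{theorem}\label{ThmLower}
If $rs\ge10$ and $m\ge D$, then
\[
\BW^m\ge\frac{c\,m^{-C/(rs)}}{(\ln m)^{3/4}}\sqrt{\frac{rs}m}
\qquad\text{and}\qquad
\BW^m\ge\frac{c\,m^{-C/(rs)}}{(\ln m)^{5/4}}\sqrt{\frac Dm}.
\]
\end{theorem}

\begin{proof}
Both claims are clear if $\BW^m\ge1/100$, so let $\BW^m<\eps<1/100$. There are maps $\cA,\cR$ for which every $X\in\uS$ is recovered within $\eps$ after rescaling by some $t_X$, necessarily positive. Since $\Sigma$ is a cone, Proposition~\ref{PropProj} gives
\begin{equation}\label{tangent}
\|X-t_X\,P_E\,\cR(\sgn\cA(X))\|_F\le7\eps
\end{equation}
for every subspace $E\subseteq\Sigma$ and every unit $X\in E$.

Let $E$ consist of the matrices supported on the first $r$ rows and the first $s$ columns. On this space of dimension $rs$, the map $X\mapsto P_E\cR(\sgn\cA(X))$ has the form \eqref{defF}. By \eqref{tangent}, its value at a unit $X$ lies in $\cC_{14\eps}(X)\setminus\{0\}$. Theorem~\ref{ThmSphere} now proves the first claim.

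Let $C_0$ be a large absolute constant. If $n/s\le C_0m$, then $D\le Crs\ln m$ and the second claim follows from the first. If $n/s>C_0m$, it is enough to prove in addition that
\begin{equation}\label{logterm}
\eps^2\ge c\,\frac{s\ln(en/s)}{m\ln m}.
\end{equation}
We use a theorem of Alon \cite{Alon}: an $N\times N$ matrix with unit diagonal and off-diagonal entries of modulus at most $\eta$, where $N^{-1/2}\le\eta<1/4$, has rank at least $c\ln N/(\eta^2\ln(1/\eta))$.

For $X=e_ie_1^\top$, let $v_i\in\bR^n$ be the first column of $t_X\cR(\sgn\cA(X))$. The vectors $v_1,\dots,v_n$ span a space of dimension at most $m$. Apply \eqref{tangent} to the space of matrices supported on $S\times\{1\}$, where $i\in S$ and $|S|=s$. It shows that the restriction of $v_i-e_i$ to any such $S$ has norm at most $7\eps$. Thus $(v_i)_i\ge1/2$, and at most $s-2$ other entries of $v_i$ exceed $7\eps/\sqrt{s-1}$ in modulus. Note that $s\ge4$, because $s^2\ge rs\ge10$.

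Join $i$ to the positions of these large entries. The resulting graph has at most $n(s-2)$ edges, so by Tur\'an's theorem it has an independent set of size $N\ge n/(2s)$. Restricting to this set and normalizing the diagonal gives an $N\times N$ matrix of rank at most $m$ whose off-diagonal entries are bounded by $\eta:=20\eps/\sqrt s<1/4$.

If $\eta<N^{-1/2}$, Alon's theorem with $N^{-1/2}$ in place of $\eta$ would give $m\ge cN$, which is impossible for $C_0$ large. Hence the theorem applies with $\eta$, and $\eta^2\ln(1/\eta)\ge c(\ln N)/m$. This forces $\eta\ge c/m$, so that $\ln(1/\eta)\le C\ln m$, and \eqref{logterm} follows.
\end{proof}

\subsection{Upper estimate}

The upper estimate in \eqref{main} needs neither a special design nor rescaling. A uniform estimate of this kind without extra logarithms was obtained for sparse vectors in \cite[Theorem~2.9]{ABC}, also by VC theory and chaining. We include a proof for $\Sigma$ based on standard tools, all found in \cite{Ver}.

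\begin{theorem}\label{ThmUpper}
Let the $A_i$ be independent standard Gaussian matrices and let $\cR:=\sqrt{\pi/2}\,\cA^*/m$. If $m\ge D$, then
\[
\bE\sup_{X\in\uS}\big\|X-\cP_\Sigma\big(\cR(\sgn\cA(X))\big)\big\|_F\le C\sqrt{D/m}.
\]
\end{theorem}

\begin{proof}
Set $\|M\|_\Sigma:=\sup_{Z\in\uS}\ip MZ$. A difference of two elements of $\Sigma$ splits into four blocks of size at most $s\times s$ and rank at most $2r$, hence into eight mutually orthogonal elements of $\Sigma$. Therefore
\begin{equation}\label{eight}
\ip M{Z-Z'}\le\sqrt8\,\|M\|_\Sigma\|Z-Z'\|_F\qquad\text{for all }Z,Z'\in\Sigma .
\end{equation}
By \cite[Proposition~2]{FJ}, the set $\uS$ contains a $(1/6)$-net $\mathcal N$ with $\ln|\mathcal N|\le2s\ln(en/s)+r(2s+1)\ln54\le CD$. By \eqref{eight}, $\|M\|_\Sigma\le2\max_{Z\in\mathcal N}\ip MZ$.

Put $M_X:=\cR(\sgn\cA(X))$ and $X':=\cP_\Sigma(M_X)$. Optimality gives $\|X'-X\|_F^2\le2\ip{M_X-X}{X'-X}$, so $\|X'-X\|_F\le2\sqrt8\,\|M_X-X\|_\Sigma$. Since $\bE M_X=X$, symmetrization bounds the expectation in the theorem by $(C/m)\,\bE\max_{Z\in\mathcal N}\Theta_Z$. Here
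\[
\Theta_Z:=\sup_{X\in\uS}\sum_i\xi_i\,\sgn\ip{A_i}X\,\ip{A_i}Z
\]
and the $\xi_i$ are independent random signs.

The functions $A\mapsto\sgn\ip AX$, $X\in\uS$, form a class of VC dimension at most $CD$. Indeed, once the support is fixed, writing $X=UV^\top$ makes $\ip AX$ a quadratic polynomial in $2rs$ variables. By Warren's theorem \cite{Warren}, $N\ge2rs$ such polynomials have at most $(CN/(rs))^{2rs}$ sign patterns; zero values are handled by a small shift of the constant terms. Shattering $N$ points thus requires $2^N\le\binom ns^2(CN/(rs))^{2rs}$, whence $N\le CD$.

Now condition on $\cA$. Dudley's inequality and the covering bound for VC classes, used with weights proportional to $\ip{A_i}Z^2$, give $\bE_\xi\Theta_Z\le C\sqrt D\,\|\cA(Z)\|$. By the bounded differences inequality, $\Theta_Z-\bE_\xi\Theta_Z$ is subgaussian with parameter $C\|\cA(Z)\|$. Consequently,
\[
\bE\max_{Z\in\mathcal N}\Theta_Z\le C\sqrt D\;\bE\max_{Z\in\mathcal N}\|\cA(Z)\|\le C\sqrt D\,\big(\sqrt m+\sqrt D\big),
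\]
where the last step uses Gaussian concentration. This completes the proof.
\end{proof}

Theorems~\ref{ThmLower} and~\ref{ThmUpper} together establish \eqref{main}.

\section{Factorized sensing by design}\label{SecFact}

The second algorithm of \cite{FJ} applies to sensing matrices given as $A_i=\vB^\top A_i'\vC$, with $A_i'\in\bR^{p\times p}$ and $\vB,\vC\in\bR^{p\times n}$. It returns
\begin{equation}\label{multi}
X':=\cH^{\rm col}\Big\{\cH^{\rm row}\Big[\vB^\top\cH^{[r]}\Big(\sum_iy_iA_i'\Big)\Big]\vC\Big\},
\end{equation}
where $\cH^{[r]}$, $\cH^{\rm row}$, and $\cH^{\rm col}$ give best approximations by matrices with rank at most $r$, at most $s$ nonzero rows, and at most $s$ nonzero columns, respectively. Theorem~\ref{ThmLower} does not extend to this algorithm, because the inner truncation can choose among several linear syntheses.

\begin{proposition}\label{PropSelect}
Let $\cA$ be any sensing map, let $\gamma_1,\dots,\gamma_K$ be linear functionals on $\bR^m$, and let $\cR_1,\dots,\cR_K:\bR^m\to\bR^{n\times n}$ be linear maps. Then $\cA$ has a factorization with $p=2(K+1)n$ and the following property. For each $y\in\{\pm1\}^m$ at which the $\gamma_j$ do not all vanish, \eqref{multi} returns $\cH^{\rm col}\cH^{\rm row}\cH^{[r]}(\cR_jy)$ for some $j$ maximizing $|\gamma_j(y)|$.
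\end{proposition}

\begin{proof}
Multiply the $\gamma_j$ by suitable constants close to $1$, so that for each of the finitely many $y$ under consideration the maximizer is unique and is one of the original maximizers. Set $\gamma_0:=0$ and $\cR_0:=\cA^*-\sum_{j\ge1}\cR_j$. For $\eta>0$, let $M(y)$ be block diagonal with blocks
\[
\begin{bmatrix}\gamma_j(y)I_n&0\\ \eta\,\cR_jy&0\end{bmatrix},\qquad j=0,\dots,K .
\]
Put $A_i':=M(e_i)$, $\vB^\top:=\eta^{-1}[\,0\ \ I_n\ \cdots\ 0\ \ I_n\,]$, and $\vC^\top:=[\,I_n\ \ 0\ \cdots\ I_n\ \ 0\,]$. Then $\vB^\top M(y)\vC=\cA^*y$ for all $y\in\bR^m$, so that $A_i=\vB^\top A_i'\vC$.

The $n$ leading singular values of block $j$ are $(\gamma_j(y)^2+\eta^2\sigma_l(\cR_jy)^2)^{1/2}$, $1\le l\le n$, and the associated right singular vectors are those of $\cR_jy$, padded with zeros. For $\eta$ small enough, these $n$ values for the maximizing $j$ exceed all singular values of the other blocks. Hence $\vB^\top\cH^{[r]}(M(y))$ is $\cH^{[r]}(\cR_jy)$ padded with zero columns. The padding does not affect the row thresholding, and multiplication by $\vC$ removes it.
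\end{proof}

Recall from \cite{FJ} that the consistency width $\CW^m$ is the infimum, over sensing maps, of the largest distance between two elements of $\uS$ sharing their $m$ bits. It is shown there that $\CW^m$ is within a factor $2$ of the best worst-case error of any recovery scheme.

\begin{theorem}\label{ThmMulti}
\begin{enumerate}
\item[(a)] For every $\eps>\CW^m$, there is a factorized map with $m+1$ measurements and $p\le2(2^m+1)n$ for which \eqref{multi} satisfies $\|X-X'\|_F\le\eps$ for all $X\in\uS$.
\item[(b)] For every $m\ge6n^4$, there is a factorized map with at most $m$ measurements and $p=2(n^2+1)n$ for which \eqref{multi} satisfies
\[
\Big\|X-\frac{X'}{\|X'\|_F}\Big\|_F\le\frac{24\,s\,n^4}{m}\qquad\text{for all }X\in\uS .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take a map under which consistent elements of $\uS$ are at most $\eps$ apart, and append the zero measurement. Let $y^1,\dots,y^K$, with $K\le2^m$, be the sign vectors that occur. Pick $X_j\in\uS$ producing $y^j$, and set
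\[
\gamma_j(y):=\ip y{y^j}/(m+1),\qquad \cR_jy:=\gamma_j(y)X_j .
\]
The last bit is constant, so no two of the $y^j$ are opposite. At $y=y^j$, the only maximizer is therefore $j$, and Proposition~\ref{PropSelect} gives the consistent output $X_j$.

For (b), let $q:=\lfloor m/(6n^4)\rfloor$ and let $\mathcal T$ be the set of the $4q$ odd multiples of $1/(2q)$ in $[-2,2]$. For all positions $\alpha,\beta$ in an $n\times n$ matrix, measure the signs of $2X_\alpha\pm X_\beta$ and of $X_\beta-tX_\alpha$, $t\in\mathcal T$. This uses $n^4(4q+2)\le m$ bits. The quantities
\[
\gamma_\alpha(y):=\sum_\beta\big[\sgn(2X_\alpha+X_\beta)+\sgn(2X_\alpha-X_\beta)\big],\qquad
(\cR_\alpha y)_\beta:=\frac1{2q}\sum_{t\in\mathcal T}\sgn(X_\beta-tX_\alpha)
\]
are linear in these bits, so Proposition~\ref{PropSelect} applies with $K=n^2$.

An entry of largest modulus gives $|\gamma_\alpha(y)|=2n^2$, whereas the term indexed by $\beta$ vanishes if $|X_\beta|>2|X_\alpha|$. Every maximizer $\alpha$ thus satisfies $|X_\beta|\le2|X_\alpha|$ for all $\beta$, and in particular $X_\alpha\ne0$. For such an $\alpha$, the entry $(\cR_\alpha y)_\beta$ is a multiple of $1/q$ nearest to $X_\beta/|X_\alpha|$. So $\cR_\alpha y$ is nonzero, vanishes off the support of $X$, and lies within $s/(2q)$ of $X/|X_\alpha|$.

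Applying $\cH^{[r]}$ at most doubles this distance and creates no new nonzero row or column, so the last two thresholdings change nothing. Since $|X_\alpha|\le1$, we get $\|X-|X_\alpha|X'\|_F\le s/q$ with $X'\ne0$. Normalizing at most doubles the error, and $q\ge m/(12n^4)$.
\end{proof}

These designs are not meant as practical schemes: their inner dimension exceeds $n$, and $\vB,\vC$ are not restricted isometries. They show that the multistep algorithm has no design-independent obstruction beyond the consistency width. For fixed $n,s,r$ with $rs\ge10$, its best decay exponent in $m$ is $1$. For projected back projection, with any linear synthesis and any rescaling, the best exponent lies between $1/2$ and $1/2+C/(rs)$. We do not know how much of the factor $(\ln m)^{5/4}$ in \eqref{main} is needed.

\end{document}
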